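# A SHARP DIMENSION THRESHOLD FOR ESTIMATING ADDITIVE INTERPRETABILITY FROM RANDOM SHAPLEY COALITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The additive interpretability of a prediction is the largest $R^2$ that an additive explanation attains under the Shapley coalition distribution. Recent work estimates it from $O(\sqrt d\log d)$ independently sampled coalitions when the model output has bounded kurtosis. We determine how far this bound can be improved in the same sampling model. Fix a kurtosis bound $\kappa>1$ and success probability $4/5$, let the error $\epsilon$ be small, and let $d\ge\epsilon^{-2}$. The optimal sample size is then not monotone in the dimension. It is $\Theta(\sqrt{d\log d}/\epsilon)$ while $\log d$ lies below $\Gamma(2/3)^3(\kappa-1)/(4\epsilon^2)$ by any fixed factor, and it falls to $\Theta(\epsilon^{-2})$ once $\log d$ exceeds this threshold by any fixed factor. One budget therefore suffices in every dimension, and the smallest such budget is $\exp\big((1+o(1))\Gamma(2/3)^3(\kappa-1)/(8\epsilon^2)\big)$. The cause is that, under bounded kurtosis, giving every feature the same attribution is asymptotically optimal. We find the worst-case gain over equal attributions, including its leading constant, through a sharp moment inequality for the Shapley distribution.

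## 1 INTRODUCTION

Additive explanations such as SHAP (Lundberg & Lee (2017)) are only as faithful as the best additive approximation of the model. Anonymous (2027) calls the $R^2$ of that approximation *additive interpretability* and proposes estimating it before computing any attribution. If coalitions are drawn independently from the Shapley distribution and the output has bounded kurtosis, that paper shows that
$$O\!\left(\frac{\sqrt d\log d}{\epsilon}+\frac{\log^2 d}{\epsilon^2}\right)$$
evaluations give error $\epsilon$ with constant probability. It gives no lower bound.

A natural guess is that only the logarithms can be removed, since the analogous Gaussian problem needs $\Omega(\sqrt d)$ samples. This guess is wrong. The Shapley distribution gives mass only $\Theta(1/\log d)$ to coalitions of roughly half the features, yet these are the coalitions that best distinguish one feature from another. To gain much from unequal attributions, a model must take large values on this rare set. A kurtosis bound limits how large those values can be.

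In this work, we quantify this effect and derive the optimal sample size. For a fixed kurtosis bound $\kappa>1$, we prove the following.

- The largest possible gain in $R^2$ over equal attributions is $(1+o(1))\,\Gamma(2/3)^{3/2}\sqrt{(\kappa-1)/\log d}$ as $d\to\infty$.
- Let $\epsilon$ be small and $d\ge\epsilon^{-2}$. If this gain exceeds $2\epsilon$ by a fixed factor, then $\Theta(\sqrt{d\log d}/\epsilon)$ samples are necessary and sufficient. If it is below $2\epsilon$ by a fixed factor, the answer is $\Theta(\epsilon^{-2})$.

We also determine the dependence on $\kappa$ when $2\le\kappa\lesssim\log d$ and $d^{-1/2}\le\epsilon\le c\sqrt{\kappa/\log d}$. In this range, the earlier rate $\sqrt d\log d/\epsilon$ is the correct one exactly when $\kappa$ has order $\log d$.

## 2 RELATED WORK

### 2.1 Estimating Explained Variance

Dicker (2014) and Verzelen & Gassiat (2018) estimate explained variance in Gaussian linear models from sublinearly many samples. Kong & Valiant (2018) allow nonlinear targets, and Anonymous (2027) applies their pairwise statistic to Shapley coalitions. We use the same statistic for one component of the target.

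Kong and Valiant also record an $\Omega(\sqrt d)$ lower bound for Gaussian designs, which follows from Verzelen & Villers (2010). Our lower bounds borrow the standard device of hiding a random direction and applying Le Cam's method (Tsybakov (2009)). The Gaussian bound itself does not transfer: for fixed $\kappa$ and small fixed $\epsilon$, our results show that it is false under Shapley sampling.

### 2.2 Moments of the Shapley Distribution

Covert & Lee (2021) compute the covariance of the Shapley distribution. Anonymous (2027) bounds the fourth moments of its whitened projections by $O(\log d)$. Karakulev & Singh (2027, Eq. (13)) bound the Shapley vector of a bounded game using the integral formula of Owen (1972), and part (b) of our Lemma 1 is their argument.

The threshold requires a sharp bound on the moment of order $4/3$. We obtain it from characteristic functions, as Haagerup (1981) did for the Khintchine inequality. The proof also uses the idea of reducing to extremizers with few distinct coordinates (Hoeffding (1956)) and a classical contour associated with the Lambert function (Corless et al. (1996)). To our knowledge, the resulting inequality and the threshold are new.

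## 3 SAMPLE COMPLEXITY OF ADDITIVE INTERPRETABILITY

Let $d\ge3$ and $H=\sum_{k=1}^{d-1}1/k=\log d+O(1)$. The Shapley distribution $p$ on $\{0,1\}^d\setminus\{\mathbf 0,\mathbf 1\}$ is uniform on each coalition size, with
$$\Pr(|z|=s)=\frac{d}{2Hs(d-s)} .$$
We write $\mathbb E$ for expectation over $z\sim p$. For a nonconstant model output $y(z)$, set $V=\mathrm{Var}(y)$ and $r=(y-\mathbb Ey)/\sqrt V$. Its additive interpretability is
$$R^2_{\max}=1-\min_{\theta_0,\theta}\mathbb E\big[(r-\theta_0-\theta^\top z)^2\big].$$
Let $\mathcal Y_d(\kappa)$ be the class of outputs with $\mathbb E r^4\le\kappa$.

**Definition 1 (Sample complexity).** *The quantity $n^*(d,\epsilon,\kappa)$ is the least $n$ for which some estimator, given $d,\epsilon,\kappa$ and $n$ independent pairs $(z_i,y(z_i))$ with $z_i\sim p$, is within $\epsilon$ of $R^2_{\max}$ with probability at least $4/5$ for every $y\in\mathcal Y_d(\kappa)$.*

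Estimators may be randomized, and evaluations are noiseless. Taking medians raises the success probability to $1-\tau$ at a cost factor $O(\log(1/\tau))$. Below, $c$ and $C$ are positive constants, absolute unless stated otherwise, and
$$\gamma=\Gamma(2/3)^{3/2}\approx1.576 .$$

## 4 ESTIMATING ADDITIVE INTERPRETABILITY

We split $R^2_{\max}$ into two parts and estimate each. We then bound the harder part using moments of the Shapley distribution, which yields the threshold.

### 4.1 Separating Coalition Size from Feature Identity

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and let $t_z=|z|/d$. Define
$$q=\sqrt{2H}\,\Pi z,\qquad q_0=\frac{2t_z-1}{\sqrt\nu},\qquad \nu=\mathbb E(2t_z-1)^2=1-\frac{2(d-1)}{dH}.$$
We have $\nu\ge1/9$: check $d=3,4,5$ directly and use $H>9/4$ otherwise. Hence $q_0^2\le9$.

Also $\|q\|^2=2Hd\,t_z(1-t_z)$, which has mean $d-1$. By symmetry, $\mathbb E[q\mid |z|]=0$, $\mathbb Eq_0=0$ and $\mathbb E[qq^\top]=\Pi$. The functions $1,q_0,q$ span the additive class, so
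$$R^2_{\max}=R_0^2+\Delta,\qquad R_0^2=(\mathbb E[rq_0])^2,\qquad \Delta=\|\mu\|^2,\qquad \mu=\mathbb E[rq].$$
Here $R_0^2$ is the best fidelity of an explanation that gives all features the same attribution. The term $\Delta$ is the gain from allowing attributions to differ.

### 4.2 Estimating the Two Parts

Take $2n$ samples. Compute the sample mean $\bar y$ and the unbiased sample variance $\widehat V$ from the first half. On the second half, put $\tilde y_i=y(z_i)-\bar y$ and
$$\widehat R_0^2=\frac1{\widehat V}\Big(\frac1n\sum_i\tilde y_i\,q_0(z_i)\Big)^2,\qquad 
\widehat\Delta=\frac{1}{\widehat V\,n(n-1)}\sum_{i\ne j}\tilde y_i\tilde y_j\,q(z_i)^\top q(z_j).$$
Both estimates are set to zero if $\widehat V=0$.

**Proposition 1.** *If $y\in\mathcal Y_d(\kappa)$ and $n\ge C\kappa$, then with probability at least $4/5$,*
$$|\widehat R_0^2-R_0^2|\le C\sqrt{\frac\kappa n},\qquad |\widehat\Delta-\Delta|\le C\left(\sqrt{\frac\kappa n}+\frac{\sqrt{\kappa dH}}{n}\right).$$

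The proof, in Appendix B, uses the bounds of the next subsection. It follows that for all $d\ge3$ and $\epsilon\le1$,
$$n^*(d,\epsilon,\kappa)\le C\left(\frac{\kappa}{\epsilon^2}+\frac{\sqrt{\kappa dH}}{\epsilon}\right).\tag{1}$$

### 4.3 Sharp Moment Bounds under Shapley Sampling

**Lemma 1 (Moments).** *For every unit vector $u\perp\mathbf 1$:*

*(a) $\mathbb E(u^\top q)^4=H$.*

*(b) $\mathbb E|u^\top q|\le\pi/\sqrt{2H}$.*

*(c) $\mathbb E|u^\top q|^{4/3}\le\Gamma(2/3)\,H^{-1/3}$.*

Part (c) is the main technical step. The Shapley distribution is a mixture of product distributions, and (c) says that replacing each mixture component by a Gaussian can only increase the moment. This is false for individual components, so the proof must treat the whole mixture at once. It appears in Appendix A.

**Lemma 2 (Gain over equal attributions).** *Every $y\in\mathcal Y_d(\kappa)$ satisfies*
$$\Delta\le\gamma\sqrt{\frac\kappa H}\qquad\text{and}\qquad \Delta\le D:=\left(\sqrt\gamma\Big(\frac{\kappa-1}{H}\Big)^{1/4}+\frac{\pi}{\sqrt{2H}}\right)^2 .$$
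*For fixed $\kappa>1$ and $d\to\infty$,*
$$\sup_{y\in\mathcal Y_d(\kappa)}\Delta=(1+o(1))\,\gamma\sqrt{\frac{\kappa-1}{H}} .$$

*Proof.* Assume $\mu\neq0$ and take $u=\mu/\|\mu\|$, so that $\sqrt\Delta=\mathbb E[r\,u^\top q]$. Lemma 1(c) gives $\|u^\top q\|_{4/3}\le\sqrt\gamma\,H^{-1/4}$. Hölder's inequality then proves the first bound.

For the second, write $r=r_1+r_2$, where $r_1$ is $r$ clipped to $[-1,1]$. Then $r_2^4\le(r^2-1)^2$, so $\mathbb Er_2^4\le\kappa-1$. Apply Lemma 1(b) to $r_1$ and Hölder's inequality to $r_2$.

Section 5.2 gives the matching examples. ∎

The last assertion also shows that the constant in Lemma 1(c) cannot be lowered.

### 4.4 Optimal Sample Complexity

An estimator can ignore $\Delta$ when its possible values fill an interval of length less than $2\epsilon$. By Lemma 2, the critical value of $H$ is
$$H_*=\frac{\gamma^2(\kappa-1)}{4\epsilon^2}=\frac{\Gamma(2/3)^3(\kappa-1)}{4\epsilon^2}.$$
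Our main result shows that this is exactly where the problem changes.

**Theorem 1 (Sharp threshold).** *Fix $\kappa>1$ and $\eta\in(0,1)$. For all sufficiently small $\epsilon$ and all $d\ge\epsilon^{-2}$,*
$$n^*(d,\epsilon,\kappa)=\begin{cases}\Theta\big(\sqrt{d\log d}/\epsilon\big),& H\le(1-\eta)H_*,\\[3pt] \Theta\big(1/\epsilon^2\big),& H\ge(1+\eta)H_*.\end{cases}$$
*The implied constants and the required smallness of $\epsilon$ depend only on $\kappa$ and $\eta$.*

**Theorem 2 (Dependence on kurtosis).** *There are absolute constants $c,d_0$ such that, if $d\ge d_0$, $2\le\kappa\le H$ and $d^{-1/2}\le\epsilon\le c\sqrt{\kappa/H}$, then*
$$n^*(d,\epsilon,\kappa)=\Theta\big(\sqrt{\kappa d\log d}/\epsilon\big),$$
*with absolute implied constants.*

*Proof of the upper bounds.* Theorem 2 and the first case of Theorem 1 follow from (1) and $1/\epsilon\le\sqrt d$.

In the second case, output $\widehat R_0^2+D/2$. Since $D$ decreases with $H$, for small $\epsilon$ we have
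$$D/2\le(1+O_\kappa(\sqrt\epsilon))\frac{\epsilon}{\sqrt{1+\eta}}\le(1-\eta/5)\epsilon .$$
Because $|\Delta-D/2|\le D/2$, Proposition 1 shows that $O(\kappa/(\eta\epsilon)^2)$ samples suffice. ∎

Section 5 proves the lower bounds.

**Corollary 1 (The hardest dimension).** *For fixed $\kappa>1$ and $\epsilon\to0$,*
$$\sup_{d\ge3}n^*(d,\epsilon,\kappa)=\exp\left((1+o(1))\frac{\Gamma(2/3)^3(\kappa-1)}{8\epsilon^2}\right).$$

*Proof.* For the upper bound, use (1) when $H\le(1+\eta)H_*$ and Theorem 1 otherwise. For the lower bound, apply Theorem 1 at the largest $d$ with $H\le(1-\eta)H_*$. The logarithm of the supremum thus lies between $(1-\eta-o(1))H_*/2$ and $(1+\eta+o(1))H_*/2$, and $\eta$ is arbitrary. ∎

## 5 HARD INSTANCES

We draw the function $y$ from a prior and then hold it fixed. Expectation over the prior is written $\mathbf E$. We repeatedly use the following testing argument.

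Suppose two priors each produce a member of $\mathcal Y_d(\kappa)$ with probability $1-o(1)$. Suppose also that, with probability $1-o(1)$, their values of $R^2_{\max}$ lie in two fixed sets more than $2\epsilon$ apart. An estimator as in Definition 1 then distinguishes the priors with both error probabilities at most $1/5+o(1)$. The two laws of the sample must therefore have total variation distance at least $1/2$ for large $d$.

We also need a bound for independent noise. Since $p(z)\|q\|^2=1/\binom d{|z|}\le1/d$ and $p(z)\le1/d$, any independent centered variables $\zeta(z)$ satisfy
$$\mathbf E\,\big\|\mathbb E[\zeta\cdot(1,q_0,q)]\big\|^2=\sum_zp(z)^2\,\mathbf E\zeta(z)^2\,(1+q_0^2+\|q\|^2)\le\frac{11}{d}\,\mathbf E\,\mathbb E\zeta^2.\tag{2}$$

### 5.1 Hiding a Direction in the Central Coalitions

Fix $\delta\in(0,1/2)$, and call $z$ *central* if $\delta\le t_z\le1-\delta$. Central coalitions have total probability at most $1/(\delta H)$. For a standard normal $N$, put
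$$J_\delta=\mathbf E|N|^{4/3}\int_\delta^{1-\delta}(t(1-t))^{-1/3}dt,\qquad\gamma_\delta=J_\delta^{3/2}/\sqrt2 .$$
The beta integral and the duplication formula give $J_0=2^{1/3}\Gamma(2/3)$. Hence $\gamma_\delta\uparrow\gamma$ as $\delta\downarrow0$.

Draw $W\sim\mathcal N(0,I_d)$ and independent standard normals $N_z$. For $\lambda>0$ and $\rho\in[0,1]$, define
$$e_z=\frac{q(z)}{\|q(z)\|},\qquad X_z=W^\top e_z,\qquad Y_z=\rho X_z+\sqrt{1-\rho^2}\,N_z,\qquad A=\Big(\frac{2H\lambda}{J_\delta}\Big)^{1/4}.$$
Using the real cube root, set
$$y(z)=\begin{cases}A\,(t_z(1-t_z))^{1/6}\,Y_z^{1/3},&z\text{ central},\\ \operatorname{sgn}N_z,&\text{otherwise}.\end{cases}$$
The noncentral coalitions supply the variance. The central ones add about $\lambda$ to the fourth moment, and at $\rho=1$ their values have the shape that makes Hölder's inequality tight.

**Lemma 3 (Hard instances).** *Fix $\delta$ and $\lambda_0>0$, and let $\lambda\in[\lambda_0,H]$. As $d\to\infty$, the following hold with probability $1-o(1)$, uniformly in $\lambda$ and $\rho$.*

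*(a) The function $y$ is nonconstant and $\mathbb Er^4\le(1+o(1))(1+\lambda)$.*

*(b) If $\rho=0$, then $R^2_{\max}\le d^{-3/4}$.*

*(c) If $\rho\ge d^{-1/3}$, then*
$$\Delta\ge(1-o(1))\,\frac{\rho^2\gamma_\delta\sqrt{\lambda/H}}{1+C_\delta\sqrt{\lambda/H}} .$$

*Moreover, the laws of $n$ samples under the priors with parameters $\rho$ and $0$ have total variation distance at most $C_\delta\,\rho^2n/(H\sqrt d)$.*

The proof is in Appendix C.

### 5.2 Lower Bounds below the Threshold

*Sharpness in Lemma 2.* Take $\rho=1$ and fix $\lambda<\kappa-1$. Let $d\to\infty$, and then let $\lambda\uparrow\kappa-1$ and $\delta\downarrow0$.

*First case of Theorem 1.* Fix $\lambda\in(0,\kappa-1)$ and $\delta$ such that
$$\vartheta:=\frac{\gamma_\delta}{\gamma}\sqrt{\frac{\lambda}{\kappa-1}}>\sqrt{1-\eta}.$$
Compare the prior with parameter $0$ to the prior with
$$\rho^2=\sqrt{\frac{H}{(1-\eta)H_*}}\le1 .$$
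Here $\rho^2\ge c_\kappa\epsilon\ge c_\kappa d^{-1/2}$, so Lemma 3(c) applies for large $d$. Since $\gamma\sqrt{(\kappa-1)/H}=2\epsilon\sqrt{H_*/H}$, it gives
$$R^2_{\max}\ge\Delta\ge(1-o(1))\frac{2\epsilon\vartheta}{\sqrt{1-\eta}}>2\epsilon+d^{-3/4}.$$
The last step uses $d^{-3/4}\le\epsilon^{3/2}$. Parts (a) and (b) supply the other hypotheses of the testing argument. Therefore
$$n^*\ge c_\delta H\sqrt d/\rho^2\ge c_{\kappa,\eta}\sqrt{dH}/\epsilon .$$

*Theorem 2.* Take $\delta=1/4$ and $\lambda=\kappa/4$. For large $d$, part (a) gives kurtosis at most $\kappa$. Part (c) gives $\Delta\ge c_1\rho^2\sqrt{\kappa/H}$ with an absolute constant $c_1\le1$. Choose
$$\rho^2=\frac{3\epsilon}{c_1}\sqrt{H/\kappa}.$$
This lies in $[d^{-1/2},1]$ when the constant in the theorem is $c=c_1/3$. The two priors are separated by at least $3\epsilon-d^{-3/4}>2\epsilon$. Hence $n^*=\Omega(H\sqrt d/\rho^2)=\Omega(\sqrt{\kappa dH}/\epsilon)$. ∎

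### 5.3 Lower Bound above the Threshold

Let $\sigma=\operatorname{sgn}q_0$, with $\operatorname{sgn}0=1$. Set $y(z)=\sigma(z)\xi_z$, where the $\xi_z$ are independent signs with mean $b\in\{1/2,\,1/2+3\epsilon\}$.

We have $\mathbb E\sigma=O(1/d)$, $\mathbb E[\sigma q]=0$ and $\mathbb E[\sigma q_0]=\mathbb E|q_0|$. Applying (2) to $\zeta=y-b\sigma$ shows that, with probability $1-o(1)$,
$$|\mathbb Ey|=O(d^{-1/3}),\qquad \mathbb Er^4=1+o(1),\qquad R^2_{\max}=b^2(\mathbb E|q_0|)^2+O(d^{-1/3}).$$
Since $|q_0|\le\nu^{-1/2}$, we have $\mathbb E|q_0|\ge\sqrt\nu\to1$. Since $H\ge H_*$, we have $d^{-1/3}=o(\epsilon)$. The two values of $R^2_{\max}$ thus differ by at least $(3-o(1))\epsilon$.

Each distinct sampled coalition contributes $O(\epsilon^2)$ to the Kullback–Leibler divergence between the sample laws. Pinsker's inequality gives $n^*=\Omega(\epsilon^{-2})$, completing Theorem 1. ∎

## 6 DISCUSSION

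Bounded kurtosis restricts what additive interpretability can measure. For fixed $\kappa$ and large $d$, the score mainly records whether the output separates large coalitions from small ones. Even a nonconstant, exactly additive model whose coefficients sum to zero has kurtosis $H$, by Lemma 1(a), so any fixed bound eventually excludes it. Reporting $R_0^2$ and $\Delta$ separately would show how much of a high score depends on telling features apart.

The threshold dimension is very large: $\kappa=3$ and $\epsilon=0.1$ give $H_*\approx124$. At practical dimensions, the relevant rate is the first one in Theorem 1. The second shows that no lower bound growing with $d$ can hold for fixed $\kappa$ and $\epsilon$.

Our lower bounds are worst-case statements about independent Shapley samples. They do not cover estimators that choose their coalitions, which are known to be more powerful under the uniform distribution (Matulef et al. (2010)). We also leave open the behavior inside the window $H=(1+o(1))H_*$.

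## 7 CONCLUSION

For independent Shapley sampling with a fixed kurtosis bound, small $\epsilon$ and $d\ge\epsilon^{-2}$, we determined the sample complexity of additive interpretability on both sides of a sharp threshold. Below it, the earlier bound can be improved to $\sqrt{d\log d}/\epsilon$ and no further. Above it, the dependence on the dimension disappears.

## A BOUNDING MOMENTS UNDER THE SHAPLEY DISTRIBUTION

We first prove parts (a) and (b) of Lemma 1. For part (c), we compare characteristic functions. We show that a maximal violation of the comparison has only two distinct coordinates, and then rule out such violations by increasing the dimension.

### A.1 Mixture Representation

Let $\mathbb E_t$ denote expectation over independent Bernoulli$(t)$ coordinates. The beta integral shows that, for any $f$ with $f(\mathbf 0)=f(\mathbf 1)=0$,
$$2H\,\mathbb Ef(z)=\int_0^1\mathbb E_tf(z)\,\frac{dt}{t(1-t)}.\tag{3}$$
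For a unit vector $u\perp\mathbf 1$, we have $u^\top z=\sum_ju_j(z_j-t)$. Writing $w=t(1-t)$,
$$\mathbb E_t(u^\top z)^2=w,\qquad \mathbb E_t(u^\top z)^4=3w^2+w(1-6w)\sum_ju_j^4 .$$
Since $\int_0^1w\,dt=1/6$, equation (3) gives $2H\,\mathbb E(u^\top z)^4=1/2$. By Cauchy–Schwarz, it also gives $2H\,\mathbb E|u^\top z|\le\int_0^1w^{-1/2}dt=\pi$. Substituting $u^\top q=\sqrt{2H}\,u^\top z$ proves (a) and (b).

### A.2 A Comparison of Characteristic Functions

Put $\psi_t(a)=e^{-ita}(1-t+te^{ia})$. For $v\perp\mathbf 1$ and $x\ge0$, define
$$F(v)=2H\,\mathbb E[1-\cos(v^\top z)]=\int_0^1\frac{1-\prod_j\psi_t(v_j)}{t(1-t)}\,dt,\qquad G(x)=\int_0^1\frac{1-e^{-xt(1-t)/2}}{t(1-t)}\,dt .$$
The two expressions for $F$ agree by (3) and the symmetry $z\mapsto\mathbf 1-z$. The integrand of $F$ has modulus at most $\|v\|^2/2$. Appending zero coordinates to $v$ does not change $F$. Also $G'>0$.

**Proposition 2.** *In every dimension, $F(v)\le G(\|v\|^2)$ for all $v\perp\mathbf 1$.*

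This implies Lemma 1(c). Indeed, $|x|^{4/3}$ is a positive multiple of $\int_0^\infty(1-\cos sx)s^{-7/3}ds$, and $1-e^{-s^2w/2}=\mathbf E[1-\cos(s\sqrt wN)]$. Applying the proposition to $v=su$ and integrating in $s$ gives
$$2H\,\mathbb E|u^\top z|^{4/3}\le\mathbf E|N|^{4/3}\int_0^1(t(1-t))^{-1/3}dt=2^{1/3}\Gamma(2/3).$$
Multiplying by $(2H)^{-1/3}$ gives (c).

To prove the proposition, suppose $v^0$ violates it. Choose $\beta>0$ so small that
$$\Lambda(v)=F(v)-\Psi(\|v\|^2),\qquad\Psi(x)=G(x)+\beta x^2,$$
is positive at $v^0$. Since $F(v)\le\|v\|^2/2$, the function $\Lambda$ has a maximizer $v^{(d)}$ on $\mathbf 1^\perp$ in every dimension $d$ at least that of $v^0$. It satisfies
$$\Lambda(v^{(d)})\ge\Lambda(v^0)>0,\qquad\|v^{(d)}\|^2\le1/(2\beta).\tag{4}$$

### A.3 Reduction to Two Values

Write $v=v^{(d)}$. Its coordinates differ by at most $2\pi$. Otherwise, subtracting $2\pi$ from the largest and adding $2\pi$ to the smallest would preserve $F$ and reduce the norm.

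Suppose three coordinates are distinct, say $v_1<v_2<v_3$. Write $v_2-v_1=2a$ and $v_3-v_2=2b$, and in this subsection let $c=a+b\le\pi$.

Vary these three coordinates while keeping their sum fixed. A coalition containing none or all of them contributes a constant to $F$. A coalition containing one or two of them contributes a constant plus a sinusoid in a single coordinate. By permutation symmetry,
$$F=\text{constant}+U(v_1)+U(v_2)+U(v_3),$$
where $U$ is a linear combination of $\sin$ and $\cos$.

Let $L=2\Psi'(\|v\|^2)>0$. The first-order conditions say that $U'(v_j)-Lv_j$ is the same for $j=1,2,3$. This excludes $c=\pi$, since $U'$ has period $2\pi$.

Define the sinusoid $h(x)=U''(v_2+x)/L$. The identity $U'(x+s)-U'(x-s)=2U''(x)\sin s$ turns the first-order conditions into
$$h(-a)=\frac a{\sin a},\qquad h(b)=\frac b{\sin b}.$$
Every such sinusoid satisfies
$$h(0)\sin c=h(-a)\sin b+h(b)\sin a,\qquad h(2x)=2h(x)\cos x-h(0).$$
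Therefore
$$h(0)=a\cot a+b\cot b-c\cot c,\qquad h(-2a)=2a\cot a-h(0),\qquad h(2b)=2b\cot b-h(0).$$

The direction $(b,-c,a)$ is orthogonal to both $(1,1,1)$ and $(v_1,v_2,v_3)$. The second derivative of $\Lambda$ in this direction, divided by $L$, is thus
$$\begin{aligned}
&b^2(h(-2a)-1)+c^2(h(0)-1)+a^2(h(2b)-1)\\
&\qquad=2abc(\cot a+\cot b-\cot c)-2(a^2+ab+b^2)\\
&\qquad=2abc\,[\ell(c)-\ell(a)-\ell(b)],
\end{aligned}$$
where
$$\ell(x)=\frac1x-\cot x=\sum_{k\ge1}\frac{2x}{k^2\pi^2-x^2}.$$
The ratio $\ell(x)/x$ is strictly increasing on $(0,\pi)$, so $\ell(a+b)>\ell(a)+\ell(b)$. The second derivative is positive, contradicting maximality. Since $v^{(d)}\ne0$ by (4), it takes exactly two values.

### A.4 The Case of Equal Coordinates

For an integer $k\ge1$, define
$$F_k(a)=\int_0^1\frac{1-\psi_t(a)^k}{t(1-t)}\,dt .$$
We claim that
$$F_k(a)\le G(ka^2)\qquad\text{for }0\le a\le2\pi.\tag{5}$$
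Both sides are continuous and vanish at zero, so it suffices to compare derivatives on $(0,2\pi)$.

Let $B=e^{ia}-1$. From $\partial_a\psi_t(a)=it(1-t)e^{-ita}B$ we obtain
$$F_k'(a)=-ikB\int_0^1e^{-ikta}(1+tB)^{k-1}dt .$$
Put $\theta=a/2$ and
$$\omega(x)=\frac{x}{\sin x}e^{ix}=x\cot x+ix .$$
Then $w_0:=ia/B=\omega(-\theta)$. The substitution $w=w_0(1+tB)=w_0+ita$ gives
$$F_k'(a)=-ik\int_{\omega(-\theta)}^{\omega(\theta)}\left(\frac{we^{-w}}{w_0e^{-w_0}}\right)^k\frac{dw}{w}.$$
The integrand is entire, so we may integrate along $w=\omega(x)$. On this path,
$$we^{-w}=e^{\chi(x)},\qquad\chi(x)=\log\frac x{\sin x}-x\cot x,\qquad\frac{dw}w=(\ell(x)+i)\,dx .$$
As $\chi$ is even and $\ell$ is odd,
$$F_k'(a)=k\int_{-\theta}^{\theta}e^{-k(\chi(\theta)-\chi(x))}dx .$$
For $0<x<\pi$,
$$\chi'(x)=x+\frac{(1-x\cot x)^2}{x}\ge x,$$
so $\chi(\theta)-\chi(x)\ge(\theta^2-x^2)/2$ whenever $|x|\le\theta$. Substituting $x=\theta(2t-1)$ yields
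$$F_k'(a)\le ka\int_0^1e^{-ka^2t(1-t)/2}dt=\frac{d}{da}G(ka^2).$$
This proves (5).

### A.5 Completing the Comparison

Since $F(-v)=F(v)$, we may assume that the positive value $a_d\le2\pi$ of $v^{(d)}$ has multiplicity $k_d\le d/2$. The other value is $-k_da_d/(d-k_d)$. By (4), we may pass to a subsequence on which $\|v^{(d)}\|^2\to x$ and one of two cases holds.

- **The multiplicity $k_d$ tends to infinity.** Then $\|v^{(d)}\|_\infty\to0$. The central limit theorem gives $\prod_j\psi_t(v^{(d)}_j)\to e^{-xt(1-t)/2}$ for each $t$. By dominated convergence, $F(v^{(d)})\to G(x)$.
- **The multiplicity is a constant $k$, and $a_d\to a$.** The negative coordinates have squared norm $k^2a_d^2/(d-k)\to0$. Hence $x=ka^2$ and, by dominated convergence and (5), $F(v^{(d)})\to F_k(a)\le G(x)$.

In both cases $\Lambda(v^{(d)})$ has a nonpositive limit, contradicting (4). This proves Proposition 2 and Lemma 1. ∎

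## B ANALYSIS OF THE ESTIMATOR

The estimators are invariant under affine changes of $y$, so assume $y=r$. Then $\mathrm{Var}(\bar y)=1/n$ and $\mathrm{Var}(\widehat V)\le\kappa/n$. By Chebyshev's inequality, with probability at least $9/10$,
$$|\bar y|\le1,\qquad|\widehat V-1|\le C\sqrt{\kappa/n}\le1/2 .$$
Condition on a first half with these properties. The function $\tilde y=r-\bar y$ satisfies
$$\mathbb E\tilde y^2\le2,\qquad\mathbb E\tilde y^4\le16\kappa,\qquad\mathbb E[\tilde yq_0]=\mathbb E[rq_0],\qquad\mathbb E[\tilde yq]=\mu .$$
The average inside $\widehat R_0^2$ therefore has mean $\mathbb E[rq_0]\in[-1,1]$ and variance at most $18/n$.

Let $M=\mathbb E[\tilde y^2qq^\top]$. Cauchy–Schwarz and Lemma 1(a) give $\|M\|_{\rm op}\le4\sqrt{\kappa H}$. The statistic $\widehat V\widehat\Delta$ is a second-order U-statistic with mean $\Delta$. The standard variance formula bounds its variance by
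$$\frac4n\,\mu^\top M\mu+\frac{2\|M\|_F^2}{n(n-1)}\le\frac{16\sqrt{\kappa H}\,\Delta}{n}+\frac{32\kappa dH}{n(n-1)}\le\frac{16\gamma\kappa}{n}+\frac{32\kappa dH}{n(n-1)}.$$
The last step is the first bound of Lemma 2, which cancels the factor $\sqrt H$.

Apply Chebyshev's inequality to both statistics, each with failure probability $1/20$. Dividing by $\widehat V$ and using $R_0^2,\Delta\le1$ proves Proposition 1. ∎

## C ANALYSIS OF THE HARD INSTANCES

Constants in this appendix may depend on $\delta$ and $\lambda_0$. We have $c\le A\le C\sqrt H$.

### C.1 Concentration over the Prior

Let $\Phi=\mathbb Ef_{|z|}(X_z,N_z)$, and let $m_s$ be the $L^2$ norm of $f_s$ under two independent standard normals. We claim that the standard deviation of $\Phi$ over the prior satisfies
$$\mathrm{sd}(\Phi)\le(d-1)^{-1/4}\,\mathbb Em_{|z|}.\tag{6}$$
If every $f_s$ is even, meaning $f_s(-x,-x')=f_s(x,x')$, the factor improves to $(d-1)^{-1/2}$.

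To see this, take $z\ne z'$ and integrate out $N_z$ and $N_{z'}$. What remains are functions of two standard normals with correlation $e_z^\top e_{z'}$. Expanding in Hermite polynomials bounds their covariance by $|e_z^\top e_{z'}|\,m_{|z|}m_{|z'|}$. In the even case the linear term vanishes, and the correlation may be squared. The same bounds hold trivially for $z=z'$.

Finally, $\mathbb E[e_ze_z^\top\mid|z|]=\Pi/(d-1)$. Independent coalitions therefore satisfy
$$\mathbb E\big[(e_z^\top e_{z'})^2\,\big|\,|z|,|z'|\big]=\frac1{d-1}.\tag{7}$$
Averaging the covariance bounds proves the claim.

### C.2 Variance, Kurtosis and the Null Prior

By (6), each of $\mathbb Ey$, $\mathbb Ey^2$ and $\mathbb Ey^4$ has standard deviation $O(H^2d^{-1/4})=o(1)$. Each $Y_z$ is standard normal, and a size with $t=s/d$ has probability $1/(2Hd\,t(1-t))$. Riemann sums over the central sizes give
$$\mathbf E\,\mathbb Ey=0,\qquad\mathbf E\,\mathbb Ey^2\le1+C\sqrt{\lambda/H},\qquad\mathbf E\,\mathbb Ey^4\le1+(1+o(1))\frac{A^4J_\delta}{2H}=1+(1+o(1))\lambda .$$
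The noncentral coalitions alone give $\mathbb Ey^2\ge1-1/(\delta H)$. Thus, with probability $1-o(1)$,
$$1-o(1)\le V\le1+C\sqrt{\lambda/H}+o(1).\tag{8}$$
Part (a) follows from $\|y-\mathbb Ey\|_4\le\|y\|_4+|\mathbb Ey|$.

When $\rho=0$, the values $y(z)$ are independent and centered. By (2), $VR^2_{\max}$ has prior mean $O(1/d)$. Markov's inequality and (8) prove (b).

### C.3 The Planted Signal

Let
$$T=W^\top\mathbb E[yq]=\mathbb E\big[\|q\|\,X_z\,y(z)\big].$$
Noncentral coalitions contribute zero to $\mathbf ET$. For central ones, $\mathbf E[X_z\mid Y_z]=\rho Y_z$, so $\mathbf E[X_zY_z^{1/3}]=\rho\,\mathbf E|N|^{4/3}$. Using $\|q\|=\sqrt{2Hd\,t_z(1-t_z)}$ and another Riemann sum,
$$\mathbf ET=(1+o(1))\,\rho AJ_\delta\sqrt{\frac d{2H}} .$$
For $\rho\ge d^{-1/3}$, this is at least $cd^{1/6}/\sqrt H$.

The function averaged in $T$ is even, and $\mathbb E\|q\|\le\sqrt{d-1}$. The even case of (6) therefore gives $\mathrm{sd}(T)=O(\sqrt H)=o(\mathbf ET)$. Also $\|W\|^2=(1+o(1))d$ with probability $1-o(1)$. Consequently,
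$$V\Delta=\|\mathbb E[yq]\|^2\ge\frac{T^2}{\|W\|^2}=(1+o(1))\frac{\rho^2A^2J_\delta^2}{2H}=(1+o(1))\,\rho^2\gamma_\delta\sqrt{\frac\lambda H}.$$
Together with (8), this proves (c).

### C.4 Distance between the Sample Laws

Condition on the sampled coalitions, whose law is the same under both priors. The noncentral labels are independent of the central ones, and their law does not depend on $\rho$.

The labels of the distinct central coalitions are a function, not depending on $\rho$, of a centered Gaussian vector with covariance $I+\rho^2K$. Here $K$ has zero diagonal and off-diagonal entries $e_z^\top e_{z'}$.

For any covariance matrix $I+S$,
$$\mathrm{TV}\big(\mathcal N(0,I+S),\mathcal N(0,I)\big)\le2\|S\|_F .$$
This is trivial if $\|S\|_F>1/2$. Otherwise, the Kullback–Leibler divergence is $\frac12\sum_i(s_i-\log(1+s_i))\le\frac12\|S\|_F^2$, where the $s_i$ are the eigenvalues of $S$, and Pinsker's inequality applies.

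Each sample is central with probability at most $1/(\delta H)$. By (7),
$$\mathbb E\|K\|_F^2\le\frac{n^2}{\delta^2H^2(d-1)} .$$
Averaging over the sampled coalitions bounds the total variation distance by $2\rho^2n/(\delta H\sqrt{d-1})$. This completes the proof of Lemma 3. ∎
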